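\documentclass[conference,a4paper]{IEEEtran}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\usepackage[cmex10]{amsmath}
\usepackage{mathtools, amssymb}
\usepackage[noadjust]{cite}
\usepackage{hyperref}
\allowdisplaybreaks
\def\FF{{\mathbb F}}
\def\EE{{\mathbb E}}
\def\CC{{\mathcal C}}
\def\bX{{\mathbf X}}
\def\bY{{\mathbf Y}}
\DeclareMathOperator\miss{miss}
\DeclareMathOperator\leak{leak}
\DeclareMathOperator\Tr{Tr}

\begin{document}

\title{Which Matrix Should I Prepare? \\
One Explicit Kernel Polarizes All \\
BMS Channels Almost Optimally Fast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polar codes with large kernels can have scaling exponents close to the optimal value $2$ over binary memoryless symmetric (BMS) channels. Wang and Guruswami showed that $O(\ell^{3/\mu-1})$ kernels of size $\ell$ suffice for scaling exponent $\mu+O(\ln\ln\ell/\ln\ell)$, which is $O(\sqrt\ell)$ kernels at $\mu=2$. Their kernels come from a probabilistic argument. This paper constructs, deterministically and in time polynomial in $\ell$, one binary $\ell\times\ell$ kernel whose scaling exponent over every BMS channel is at most $2+O(\ln\ln\ell/\ln\ell)$ as $\ell\to\infty$. The same kernels approach the optimal trade-off between the exponents of the error probability and of the gap to capacity. They are assembled from Fourier transforms of lengths $3,5,17,257,\dotsc$, each of which supplies the symmetry that makes the next one behave like a random matrix.
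\end{abstract}

\section{Introduction}

A polar code \cite{Ari09} is built by repeating one small operation. Take $\ell$ copies of a channel $W$, mix their inputs with an invertible $\ell\times\ell$ matrix $G$, called the \emph{kernel}, and decode the unmixed bits one after another \cite{KSU10}. This turns the copies into $\ell$ virtual channels, to which the operation is applied again. After $m$ rounds the block length is $N=\ell^m$. For fixed $\ell$, encoding and successive cancellation decoding cost $O(N\log N)$.

The kernel decides how fast the error probability falls at a fixed rate, and for that purpose good kernels can be written down. Kernels made from BCH codes \cite{KSU10} or, over large alphabets, Reed--Solomon codes \cite{MoT14} give error probability $\exp(-N^\beta)$ with $\beta\to1$ as $\ell\to\infty$.

The kernel also decides the \emph{scaling exponent}, the infimum of those $\mu$ for which the gap to capacity is $O(N^{-1/\mu})$ at a fixed error probability. The optimal value is $2$, and here far less can be written down. Ar\i kan's kernel has $\mu\le4.63$ over binary memoryless symmetric (BMS) channels \cite{WLV23}. Some kernels of sizes $32$ and $64$ have been evaluated over the binary erasure channel (BEC) \cite{YFV19}. Reed--Solomon kernels reach $\mu\to2$ over $q$-ary erasure channels as $q\to\infty$ \cite{PfU19}, whereas the proof of $\mu\to2$ over the BEC uses a random kernel \cite{FHM21}. Outside polar coding, Reed--Muller codes were recently shown to have scaling exponent $2$ over the BEC under MAP decoding \cite{HKM26}.

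For general channels, the proofs of $\mu\to2$ \cite{GRY22,WaD21} apply the probabilistic method to each virtual channel separately, so the code uses \emph{dynamic kernels} \cite{YeB15}. Wang and Guruswami \cite{WaG24} asked how many distinct kernels this takes. With
\[ \alpha\coloneqq\frac{\ln(\ln\ell)}{\ln\ell}, \]
their main theorem says that $O(\ell^{3/\mu-1})$ binary kernels suffice for scaling exponent $\mu+O(\alpha)$ over BMS channels. That is one kernel for exponents near $3$ and $O(\sqrt\ell)$ kernels for exponents near $2$. The kernels are chosen greedily from among all invertible matrices, and no efficient way to find them is given.

In this work, we reach $2+O(\alpha)$ with one kernel, and we say which kernel it is.

\begin{theorem}[main]\label{thm:main}
A deterministic algorithm, given $\ell\ge2$, outputs in time polynomial in $\ell$ an invertible binary $\ell\times\ell$ matrix $G_\ell$ with the following property. Put
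\[ \eta\coloneqq\log_\ell\bigl(5(\log_2\ell)^{40}\bigr). \]
For every BMS channel $W$, every $N=\ell^m$ with $m\ge1$, and every $\varepsilon\in(0,1)$, some polar code of length $N$ that uses only the kernel $G_\ell$ has block error probability at most $\varepsilon$ under successive cancellation and rate at least
\[ I(W)-C_\ell\sqrt{\log_2(N/\varepsilon)}\;N^{-1/2+\eta}. \]
Here $C_\ell$ depends only on $\ell$.
\end{theorem}

Since $\eta=O(\alpha)$, there are two consequences for large $\ell$. First, with $\varepsilon$ fixed, the scaling exponent is at most $2/(1-2\eta)=2+O(\alpha)$. We know of no earlier deterministic polynomial-time construction of binary kernels with this guarantee, even for the BEC. Second, if $\pi,\rho>0$ and $\pi+2\rho<1-2\eta$, then error probability $\exp(-N^\pi)$ and gap $N^{-\rho}$ hold together for large $N$. As $\ell$ grows, this fills the region $\pi+2\rho<1$ that Wang and Duursma reached with dynamic random kernels. For channels of positive dispersion, no codes achieve $\pi+2\rho>1$ \cite[Proposition~2]{WaD21}. As in all polar codes discussed here, the set of information bits depends on $W$.

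The proof rests on two observations. If a channel over $\FF_q$ is unchanged by multiplying its input by nonzero scalars, then \emph{every} maximum distance separable (MDS) code of length $q+1$ obeys random-coding bounds on it. If the MDS codes are also cyclic, then most of the virtual channels they produce have the same symmetry over the larger field $\FF_{q^2}$. A binary channel has the symmetry trivially. So we can start at $\FF_2$ and square the field repeatedly, losing a constant factor each of $O(\ln\ln\ell)$ times.

Several ingredients are borrowed. Cyclic MDS codes of length $q+1$ are classical \cite[Ch.~11]{MaS77}. Concatenations that yield long binary cyclic codes go back to Berlekamp and Justesen \cite{BeJ74}, and a similar tower of fields appears in \cite{Wie88}. Averaging an MDS code over column multipliers is familiar from alternant codes \cite{Del75}. Our tail bounds are of the type due to Gallager \cite{Gal65} and Hayashi \cite{Hay11}, and the use of norm interpolation for the latter type follows Dupuis \cite{Dup23}. Changing the alphabet during polarization is the idea of mixed kernels \cite{PSL11}. What we add is the propagation of symmetry up the tower and the resulting bound on the speed of polarization.

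Section~\ref{sec:old} reduces the main theorem to two inequalities. Section~\ref{sec:sym} proves random-coding bounds for a fixed MDS code. Section~\ref{sec:step} analyzes one Fourier transform. Section~\ref{sec:tower} defines $G_\ell$ and finishes the proof.

\section{How a Kernel Is Certified}\label{sec:old}

Let $(X_1,Y_1),\dotsc,(X_\ell,Y_\ell)$ be independent uses of a BMS channel $W$ with uniform inputs, and let $U\coloneqq[X_1\,\dotsm\,X_\ell]G^{-1}$. The virtual channel $W_G^{(i)}$ has input $U_i$ and output $(U_1,\dotsc,U_{i-1},Y_1,\dotsc,Y_\ell)$. The \emph{partial distance} $D_i$ is the least weight of a vector $x$ such that the first nonzero entry of $xG^{-1}$ is the $i$th. Write $H(W)=1-I(W)$ for the conditional entropy and $Z(W)$ for the Bhattacharyya parameter. We use these standard facts \cite{Ari09,Ari10,KSU10}.
\begin{itemize}
\item Each $W_G^{(i)}$ is BMS, and $\sum_iH(W_G^{(i)})=\ell H(W)$.
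\item $Z(W)^2\le H(W)\le Z(W)$.
\item $Z(W_G^{(i)})\le2^{\ell-i}Z(W)^{D_i}$.
\item The block error probability of successive cancellation is at most the sum of $Z$ over the depth-$m$ virtual channels that carry information.
\end{itemize}

Following \cite{MHU16,PfU19,FHM21,GRY22}, we measure how far a channel is from being polarized by a concave function of its entropy. Our choice is
\[ h(W)\coloneqq\min\{H(W),1-H(W)\}^{1/20}. \]
The next lemma is a variant of the local-to-global arguments in \cite{MHU16,WaD21}.

\begin{lemma}\label{lem:global}
Suppose that, for all BMS channels $W$,
\begin{equation}\label{ine:goal}
\frac1\ell\sum_{i=1}^\ell h(W_G^{(i)})\le\lambda h(W)
\quad\text{and}\quad
\frac1\ell\sum_{i=1}^\ell D_i^{-1/2}\le\lambda.
\end{equation}
Then, for every BMS $W$, $m\ge1$, and $\varepsilon\in(0,1)$, some depth-$m$ polar code with kernel $G$ has error probability at most $\varepsilon$ and rate at least $I(W)-C_\ell\sqrt{\log_2(N/\varepsilon)}\,(\sqrt2\lambda)^m$.
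\end{lemma}

\begin{IEEEproof}
Put $L(W)\coloneqq-\log_2Z(W)$. Let $g(W)\coloneqq L(W)^{-1/2}$ if $H(W)\le1/2$, and $g(W)\coloneqq0$ otherwise. Since $Z^2\le H$, we have $g\le\sqrt2$. We claim that
\begin{equation}\label{ine:g}
\frac1\ell\sum_ig(W_G^{(i)})\le\sqrt2\lambda\,g(W)+2^{\ell/5}\sqrt2\,h(W).
\end{equation}
If $L(W)\ge2\ell$, then $H(W)\le1/2$ and $L(W_G^{(i)})\ge D_iL(W)-\ell\ge D_iL(W)/2$, so the first term suffices. If $I(W)<1/(2\ell)$, then all $I(W_G^{(i)})<1/2$ and the left side is $0$. Otherwise $H(W)$ and $1-H(W)$ are both at least $2^{-4\ell}$, so the second term is at least $\sqrt2$. This proves \eqref{ine:g}.

Let $W_m$ be a uniformly random virtual channel at depth $m$. By \eqref{ine:goal}, $\EE h(W_m)\le\lambda^m$. Iterating \eqref{ine:g} gives
\[ \EE g(W_m)\le(\sqrt2\lambda)^m\Bigl(\sqrt2+\frac{2^{\ell/5}}\lambda\sum_{t\ge0}2^{-t/2}\Bigr). \]
The last factor is bounded in terms of $\ell$, because $D_i\le\ell$ forces $\lambda\ge\ell^{-1/2}$.

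Send information on the channels with $L\ge L_0\coloneqq\log_2(N/\varepsilon)$. The error probability is then at most $\varepsilon$. An unused channel has $H>1/2$, in which case $H+h\ge1$, or else it has $g\ge L_0^{-1/2}$. So the unused fraction is at most $H(W)+\lambda^m+\sqrt{L_0}\,\EE g(W_m)$. As $L_0\ge1$, the lemma follows.
\end{IEEEproof}

In \cite{GRY22,WaD21,WaG24}, inequalities like the first one in \eqref{ine:goal} come from bounding two quantities on average over a random matrix. One is the entropy left in the late virtual channels, which a decoder misses. The other is the capacity left in the early ones, which leaks to an eavesdropper. We now bound both for a fixed matrix.

\section{Trading Randomness for Symmetry}\label{sec:sym}

A \emph{$q$-ary source} is a pair $V=(X,Y)$ of random variables, with $X\in\FF_q$ and $Y$ in a standard Borel space. A channel with uniform input is an example. Let $H_q$ denote entropy in base $q$, put $H(V)\coloneqq H_q(X\mid Y)\in[0,1]$, and define $h(V)$ by the same formula as before.

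\begin{definition}[isotropy]
The source $V$ is \emph{invariant} under $a\in\FF_q^\times$ if there is a Borel bijection $\phi_a$ such that $(aX,\phi_a(Y))$ has the same law as $(X,Y)$. It is \emph{isotropic} if it is invariant under every $a\in\FF_q^\times$.
\end{definition}

Every binary source is isotropic, since $\FF_2^\times=\{1\}$.

Call a linear map $A\colon\FF_q^n\to\FF_q^r$, where $1\le r\le n$, \emph{MDS} if any $r$ of its columns are independent. Let $\CC$ be its null space, so that $\CC^\perp$ is its row space. Nonzero words of $\CC$ have weight more than $r$. Nonzero words of $\CC^\perp$ cannot vanish at $r$ places, so they have weight more than $n-r$.

For the rest of this section, $q\ge2^{32}$ is a power of two, $n\coloneqq q+1$, and $A$ is MDS. Let $(\bX,\bY)$ consist of $n$ independent copies $(X_i,Y_i)$ of a $q$-ary source $V$. The two quantities of interest are
\begin{align*}
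\miss(A)&\coloneqq H_q(\bX\mid A\bX,\bY),\\
\leak(A)&\coloneqq r-H_q(A\bX\mid\bY).
\end{align*}
Let $P_i$ be the posterior of $X_i$ given $Y_i$, and let $P$ be the product of the $P_i$. Put $S_i\coloneqq-\log_qP_i(X_i)$ and $S\coloneqq\sum_iS_i$. We abbreviate $H\coloneqq H(V)=\EE S_i$ and $\tau\coloneqq h(V)$. The characters of $\FF_q^n$ are $\chi_u(x)\coloneqq(-1)^{\Tr(u\cdot x)}$, where $\Tr$ is the trace to $\FF_2$.

\begin{lemma}\label{lem:tail}
If $V$ is isotropic and $0<\theta\le1$, then
\[ \miss(A)\le\frac3\theta\,\EE e^{\theta(S-r)},\qquad
\leak(A)\le\frac3\theta\,\EE e^{\theta(r-S)}. \]
\end{lemma}

\begin{IEEEproof}
Let $\Lambda$ be an invertible diagonal matrix. By isotropy in each coordinate, $(\Lambda\bX,\phi(\bY))$ has the law of $(\bX,\bY)$ for some bijection $\phi$. Hence $A\Lambda$ and $A$ have the same $\miss$ and the same $\leak$. We may therefore average over a uniformly random $\Lambda$, independent of $(\bX,\bY)$.

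Fix $v\ne0$. If $v$ has weight at most $r$, then $\Lambda v\notin\CC$. Otherwise, pick $r$ places in its support and condition on the other entries of $\Lambda$. The $(q-1)^r$ equally likely values of $\Lambda v$ differ pairwise in at most $r$ places, so at most one lies in $\CC$. The same reasoning applies to $\CC^\perp$. Since $(q/(q-1))^n\le3$, we get
\begin{equation}\label{ine:hash}
\Pr[\Lambda v\in\CC]\le3q^{-r},\quad
\Pr[\Lambda^{-1}v\in\CC^\perp]\le3q^{r-n}.
\end{equation}

Put $s\coloneqq\theta/\ln q\in(0,1)$, and note that $\ln(1+z)\le z^s/s$ for $z\ge0$. By Jensen's inequality over $\Lambda$,
\begin{align*}
\miss(A)\ln q
&=\EE\ln\Bigl(1+\sum_{v\ne0:\,\Lambda v\in\CC}\frac{P(\bX+v)}{P(\bX)}\Bigr)\\
&\le\EE\ln(1+3q^{S-r})\le\frac3s\,\EE q^{s(S-r)}.
\end{align*}
This is the first bound.

For the second, given a function $f$ on $\FF_q^n$, let $(\Pi f)(\Lambda,x)$ be the average of $f$ over the coset $x+\Lambda^{-1}\CC$ minus the average of $f$ over $\FF_q^n$. Norms below refer to uniform probability measures. Clearly $\|\Pi f\|_1\le2\|f\|_1$. For fixed $\Lambda$, the operator $\Pi$ keeps $\chi_u$ if $u\ne0$ and $\Lambda^{-1}u\in\CC^\perp$, and kills it otherwise. So Parseval's identity and \eqref{ine:hash} give $\|\Pi f\|_2^2\le3q^{r-n}\|f\|_2^2$. By the Riesz--Thorin theorem,
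\[ \|\Pi f\|_{1+s}^{1+s}\le2^{1-s}(3q^{r-n})^s\|f\|_{1+s}^{1+s}. \]

Take $f\coloneqq q^nP$, so that $\|f\|_{1+s}^{1+s}=\EE[q^{s(n-S)}\mid\bY]$. Then $z\coloneqq1+(\Pi f)(\Lambda,x)$ is $q^r$ times the posterior probability that $A\Lambda\bX=A\Lambda x$. Thus $\leak(A)\ln q$ is the mean of $z\ln z-z+1$ over $\bY$, $\Lambda$, and uniform $x$. This expression is at most $(z-1)^2$ when $z\le1$, and at most $(z-1)\ln z$ when $z\ge1$. In both cases it is at most $|z-1|^{1+s}/s$. Therefore
\[ \leak(A)\ln q\le\frac1s\,\EE\|\Pi f\|_{1+s}^{1+s}\le\frac3s\,\EE q^{s(r-S)}, \]
as claimed.
\end{IEEEproof}

To use Lemma~\ref{lem:tail}, we need $S$ to concentrate, and more tightly when $V$ is nearly polarized.

\begin{lemma}\label{lem:mgf}
If $|\theta|\le1/100$, then $\EE e^{\theta(S-nH)}\le e^{n\theta^2\tau^2}$.
\end{lemma}

\begin{IEEEproof}
Put $\Delta\coloneqq|S_1-H|$ and $\xi\coloneqq(S_1-1)^+$, so that $\Delta\le1+\xi$. For $t\ge0$, we have $\Pr[\xi>t]=\Pr[P_1(X_1)<q^{-1-t}]\le q^{-t}\le e^{-22t}$. Hence
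\[ \EE\Delta^3e^{2|\theta|\Delta}\le e^{0.02}\,\EE e^{4\xi}\le e^{0.02}\cdot\tfrac{22}{18}<2. \]

Next we show $\EE\Delta\le2\tau^{10}$. If $H\le1/2$, then $\EE\Delta\le2H=2\tau^{20}$. If $H>1/2$, then $1-H=\tau^{20}$. The inequality $\ln z\le z-1$ and Pinsker's inequality give
\[ \EE\xi\cdot\ln q\le\EE\sum_x\bigl(1/q-P_1(x)\bigr)^+\le\sqrt{\tau^{20}(\ln q)/2}. \]
Since $\tau^{10}\le2^{-1/2}$, it follows that
\[ \EE\Delta=2\EE(S_1-H)^+\le2\tau^{20}+2\EE\xi\le2\tau^{10}. \]

By Cauchy--Schwarz, $\EE\Delta^2e^{|\theta|\Delta}\le2\tau^5\le2\tau^2$. Now $e^z\le1+z+z^2e^{|z|}/2$ gives $\EE e^{\theta(S_1-H)}\le1+\theta^2\tau^2$. Multiply over the $n$ independent copies.
\end{IEEEproof}

When $\tau$ is very small, we need bounds that vanish with $\tau$. The minimum distances provide them.

\begin{lemma}\label{lem:ends}
Let $\tau\le n^{-1/4}$. If $H\le1/2$, then $\miss(A)\le2\tau^{r+1}$. If $H>1/2$, then $\leak(A)\le2\tau^{n-r+1}$.
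\end{lemma}

\begin{IEEEproof}
Let $H\le1/2$, so $H=\tau^{20}$. For $a\in\FF_q^\times$, put
\[ Z_a\coloneqq\EE\sum_x\sqrt{P_1(x)P_1(x+a)}. \]
In each term, at least one of $x$ and $x+a$ differs from a chosen most likely symbol. By Cauchy--Schwarz, the sum is at most $2\sqrt{1-\max P_1}$. Also, $1-\max P_1\le-\ln\max P_1$, which is at most the entropy of $P_1$ in nats. So
\[ Z_a\le2\tau^{10}\sqrt{\ln q}\le\tau/n^2, \]
using $2\sqrt{\ln q}\le n^{1/4}$. By $\ln(1+z)\le\sqrt z$ and subadditivity of the square root,
\begin{align*}
\miss(A)\ln q
&=\EE\ln\Bigl(1+\sum_{v\in\CC\setminus0}\frac{P(\bX+v)}{P(\bX)}\Bigr)\\
&\le\sum_{v\in\CC\setminus0}\;\prod_{i:v_i\ne0}Z_{v_i}.
\end{align*}
At most $n^{2w}$ vectors have weight $w$, so this is at most $\sum_{w>r}\tau^w\le2\tau^{r+1}$.

Let $H>1/2$. For $a\in\FF_q^\times$, put
\[ R_a\coloneqq\EE\Bigl(\sum_xP_1(x)(-1)^{\Tr(ax)}\Bigr)^2. \]
The inner sum has absolute value at most $\sum_x|P_1(x)-1/q|$, so Pinsker's inequality gives $R_a\le2\tau^{20}\ln q\le\tau/n^2$. Bound the relative entropy by the $\chi^2$-divergence and apply Parseval's identity:
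\[ \leak(A)\ln q\le\sum_{u\in\CC^\perp\setminus0}\;\prod_{i:u_i\ne0}R_{u_i}\le\sum_{w>n-r}\tau^w. \]
This is at most $2\tau^{n-r+1}$.
\end{IEEEproof}

\section{Passing the Symmetry to a Larger Field}\label{sec:step}

From now on, $q=2^{2^k}$ for some $k\ge0$, so $n\coloneqq q+1$ is a Fermat number. Since $q-1$ and $n$ are coprime, $\FF_{q^2}^\times$ is the direct product of $\FF_q^\times$ and a cyclic group of order $n$. A generator $\zeta$ of the latter lies outside $\FF_q$ and satisfies $\zeta^q=\zeta^{-1}$. Its minimal polynomial is therefore $z^2+cz+1$ for some $c\in\FF_q$.

To be definite, take the lexicographically first $c$ that arises this way, and build $\FF_{q^2}$ by adjoining a root $\zeta$. Store $x=x'+x''\zeta$ as its pair of \emph{halves} $x',x''\in\FF_q$. By induction on $k$, every field element is stored as a string of bits.

\begin{lemma}\label{lem:half}
Let $V=(X,Y)$ be a $q^2$-ary source that is invariant under $\FF_q^\times$. Then the $q$-ary sources $V'\coloneqq(X',Y)$ and $V''\coloneqq(X'',(X',Y))$ are isotropic, and $h(V')+h(V'')\le2h(V)$.
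\end{lemma}

\begin{IEEEproof}
Multiplying $X$ by $a\in\FF_q^\times$ multiplies both halves by $a$. So the bijections $\phi_a$ and $(x',y)\mapsto(ax',\phi_a(y))$ show isotropy. The chain rule gives $H(V')+H(V'')=2H(V)$, and $h$ is concave in $H$.
\end{IEEEproof}

\begin{definition}[Fourier step]
For $x\in\FF_q^n$, put $\hat x_j\coloneqq\sum_{i=1}^nx_i\zeta^{ij}$. For $n$ independent copies $(\bX,\bY)$ of a $q$-ary source $V$, define
\[ V_j\coloneqq\bigl(\hat X_j,(\hat X_0,\dotsc,\hat X_{j-1},\bY)\bigr),\qquad0\le j\le q/2. \]
The source $V_0$ is $q$-ary and has weight $w_0\coloneqq1$. The others are $q^2$-ary and have weight $w_j\coloneqq2$. Call $j$ \emph{primitive} if $\gcd(j,n)=1$, and \emph{imprimitive} otherwise. In particular, $0$ is imprimitive.
\end{definition}

The following lemma is the reason for choosing length $q+1$.

\begin{lemma}\label{lem:fourier}
(a) For $0\le J\le q/2$, the $\FF_q$-linear map $A_Jx\coloneqq(\hat x_0,\dotsc,\hat x_J)$ is MDS with $r=2J+1$. In particular, $A_{q/2}$ is a bijection.

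(b) If $V$ is isotropic, then every $V_j$ is invariant under $\FF_q^\times$. If, in addition, $j$ is primitive, then $V_j$ is isotropic over $\FF_{q^2}$.
\end{lemma}

\begin{IEEEproof}
(a) We have $\hat x_{-j}=\hat x_j^q$. So $A_Jx=0$ implies $\hat x_j=0$ for the $r$ consecutive values $-J\le j\le J$. By the Vandermonde determinant, no nonzero $x$ of weight at most $r$ satisfies these equations.

(b) Let $a\in\FF_q^\times$ and let $t$ be an integer. Replace $(X_i,Y_i)$ by $(aX_{i-t},\phi_a(Y_{i-t}))$ for all $i$, with indices modulo $n$. This preserves the joint law. It multiplies each $\hat X_u$ by $a\zeta^{tu}$, so it acts bijectively on $(\hat X_0,\dotsc,\hat X_{j-1},\bY)$. Hence $V_j$ is invariant under $a\zeta^{tj}$. For primitive $j$, these elements exhaust $\FF_{q^2}^\times$.
\end{IEEEproof}

By the chain rule, $\sum_jw_jH(V_j)=nH(V)$ and
\begin{equation}\label{eq:chain}
\begin{aligned}
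\miss(A_J)&=\sum_{j>J}w_jH(V_j),\\
\leak(A_J)&=\sum_{j\le J}w_j(1-H(V_j)).
\end{aligned}
\end{equation}
As $\sum_jw_j=n$, we get $H(V_j)\le nH(V)$ and $1-H(V_j)\le n(1-H(V))$. Hence
\begin{equation}\label{ine:crude}
h(V_j)\le n^{1/20}h(V).
\end{equation}

Imprimitive frequencies may miss out on the larger symmetry, so we need them to be rare. For $k\le4$, the number $n$ is prime and only $j=0$ is imprimitive. For larger $k$, we use the Euler--Lucas theorem: if $k\ge2$, every prime factor of $2^{2^k}+1$ is congruent to $1$ modulo $2^{k+2}$ \cite{KLS01}.

\begin{lemma}\label{lem:fermat}
Let $k\ge5$, and let $n$ have $\omega$ distinct prime factors $p$. Then $\sum_{p\mid n}1/p+\omega/(5n^{1/4})\le1/50$.
\end{lemma}

\begin{IEEEproof}
The $i$th smallest prime factor exceeds $i2^{k+2}$. In particular, $\omega\le\lfloor2^k/(k+2)\rfloor\le2^{k-3}$. So the left side is at most
\[ \frac1{2^{k+2}}\sum_{i=1}^{2^{k-3}}\frac1i+\frac{2^{k-3}}{5\cdot2^{2^{k-2}}}. \]
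Both terms decrease with $k\ge5$. At $k=5$, their sum is $25/1536+1/320<1/50$.
\end{IEEEproof}

\begin{definition}[light]
A nonnegative sequence $\gamma_0,\dotsc,\gamma_{q/2}$ is \emph{light} if
\[ \sum_jw_j\gamma_j\le257\sqrt n
\quad\text{and}\quad
\sum_{j\text{ imprimitive}}w_j\gamma_j\le0.9\sqrt n. \]
\end{definition}

The first condition says that a step loses only a constant factor against the ideal $\sqrt n$. In the second, what matters is that $0.9<1$. This will keep the losses from accumulating along steps that fail to enlarge the field.

\begin{theorem}\label{thm:step}
Let $k\ge0$.
(a) For every isotropic $q$-ary source $V$, there is a light sequence with $h(V_j)=\gamma_jh(V)$ for all $j$.
(b) The sequence $\max\{1,2j\}^{-1/2}$ is light.
\end{theorem}

\begin{IEEEproof}
(a) Write $H\coloneqq H(V)$ and $\tau\coloneqq h(V)$. If $\tau=0$, the zero sequence works by \eqref{ine:crude}. Otherwise put $\gamma_j\coloneqq h(V_j)/\tau$, so that $\gamma_j\le n^{1/20}$.

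\emph{Case 1: $k\le4$.} By concavity, $\sum_jw_j\gamma_j\le n\le257\sqrt n$, since $n\le65537$. The imprimitive sum is $\gamma_0\le n^{1/20}\le0.9\sqrt n$, since $n\ge3$.

\emph{Case 2: $k\ge5$ and $\tau\le n^{-1/4}$.} Apply Lemma~\ref{lem:ends} and \eqref{eq:chain}. If $H\le1/2$, the choice $J=49$ gives $H(V_j)\le\tau^{100}$ for all $j\ge50$. If $H>1/2$, the choice $J=q/2-50$ gives $1-H(V_j)\le2\tau^{101}\le\tau^{100}$ for all $j\le J$. Either way, all but at most $50$ frequencies have $\gamma_j\le\tau^4\le1/n$. So
\[ \sum_jw_j\gamma_j\le1+100n^{1/20}\le0.9\sqrt n, \]
which gives both conditions.

\emph{Case 3: $k\ge5$ and $\tau>n^{-1/4}$.} Now $\tau\sqrt n>256$. Put
\[ b\coloneqq\lceil5\tau\sqrt n\rceil,\quad\theta\coloneqq10/b,\quad J_0\coloneqq\lfloor nH/2\rfloor. \]
Then $5n^{1/4}<b\le5.004\,\tau\sqrt n$, $\theta<1/100$, $n\theta^2\tau^2\le4$, and $|2J_0+1-nH|\le1$. Partition $\{1,\dotsc,q/2\}$ into blocks by intersecting it with the intervals
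\begin{align*}
B_t^+&\coloneqq(J_0+tb,\;J_0+(t+1)b],\\
B_t^-&\coloneqq(J_0-(t+1)b,\;J_0-tb],\qquad t=0,1,\dotsc.
\end{align*}
If the block $B_t^+$ is nonempty, take $J=J_0+tb$. Then $r-nH\ge2tb-1$, and Lemmas \ref{lem:tail} and~\ref{lem:mgf} give
\[ \miss(A_J)\le\frac3\theta\,e^4e^{-\theta(2tb-1)}\le18be^{-20t}. \]
If the block $B_t^-$ is nonempty, take $J=J_0-tb$. Then $nH-r\ge2tb-1$, and the same bound holds for $\leak(A_J)$. By \eqref{eq:chain}, each block satisfies
\[ \sum_{j\in B_t^\pm}\min\{H(V_j),1-H(V_j)\}\le9be^{-20t}. \]

Let $E\subseteq\{1,\dotsc,q/2\}$ have at most $\delta b$ elements in each block. By H\"older's inequality,
\[ \sum_{j\in E\cap B_t^\pm}h(V_j)\le(\delta b)^{19/20}(9be^{-20t})^{1/20}. \]
Summing over $t$ and both signs gives
\[ \sum_{j\in E}w_j\gamma_j\le\frac{4\cdot9^{1/20}}{1-e^{-1}}\cdot\frac{\delta^{19/20}b}\tau\le36\,\delta^{19/20}\sqrt n. \]
For the set of all nonzero frequencies, take $\delta=1$. A block contains at most $\sum_{p\mid n}(b/p+1)\le b/50$ imprimitive frequencies, by Lemma~\ref{lem:fermat}. For those, take $\delta=1/50$ and note that $36\cdot50^{-19/20}<0.88$. Adding $\gamma_0\le n^{1/20}<0.01\sqrt n$ gives both conditions.

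(b) For any integer $p\ge1$, the sum of $2(2j)^{-1/2}$ over the multiples $j$ of $p$ in $[1,q/2]$ is at most $2\sqrt q/p$. Taking $p=1$, the full weighted sum is at most $1+2\sqrt q$. The imprimitive sum equals $1\le0.9\sqrt3$ if $k\le4$. If $k\ge5$, it is at most $1+\sqrt q/25\le0.9\sqrt n$ by Lemma~\ref{lem:fermat}.
\end{IEEEproof}

\section{Climbing the Tower}\label{sec:tower}

We now assemble the kernel. It applies a Fourier step whenever there are enough symbols, and moves to a smaller field otherwise.

\begin{definition}[the kernel]
For $M\ge1$, $q=2^{2^k}$, and $n=q+1$, define $T_{M,q}\colon\FF_q^M\to\FF_2^{M\log_2q}$ on input $x$ as follows.
\begin{itemize}
\item \emph{Transform}, if $M\ge n^2$. Put $M'\coloneqq\lfloor M/n\rfloor$. Cut the first $M'n$ symbols into $M'$ consecutive groups of $n$. Let $z_j$ list the frequency-$j$ coefficients of the $M'$ groups. For $j=0,1,\dotsc,q/2$ in order, output
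\[ \begin{cases}
T_{M',q}(z_0)&\text{if }j=0,\\
T_{M',q^2}(z_j)&\text{if $j$ is primitive},\\
T_{M',q}(z_j'),\,T_{M',q}(z_j'')&\text{otherwise},
\end{cases} \]
where halves are taken entrywise. Then output the bits of the $M-M'n$ leftover symbols.
\item \emph{Descend}, if $M<n^2$ and $q>2$. Output $T_{M,\sqrt q}(x')$ and then $T_{M,\sqrt q}(x'')$.
\item \emph{Stop}, if $M<9$ and $q=2$. Output $x$.
\end{itemize}
The kernel $G_\ell$ is given by $xG_\ell^{-1}=T_{\ell,2}(x)$.
\end{definition}

Each call decreases $(M,q)$ lexicographically, so the recursion ends. By Lemma~\ref{lem:fourier}(a) and induction, $T_{M,q}$ is an $\FF_2$-linear bijection. Hence $G_\ell$ is well defined.

We refer to a call from $(M,q)$ to $(M',q^2)$ as a \emph{promotion}. Let $d(M,q)$ be the largest number of promotions in a chain of nested calls that starts at $(M,q)$.

\begin{lemma}\label{lem:depth}
For $\ell\ge2$, we have $d(\ell,2)\le4.92\ln(\log_2\ell)$. The matrix $G_\ell$ is computable deterministically in time polynomial in $\ell$.
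\end{lemma}

\begin{IEEEproof}
A promotion requires $q^2<M$, so every field that occurs has at most $\ell$ elements. Until the first descent of a chain, the field never shrinks, and each promotion squares its size. That part of the chain has at most $\log_2\log_2\ell$ promotions.

Right after any descent, $M<(q^2+1)^2$, and transforms preserve this inequality. So every transform after the first descent has $M<n^4$, and hence $3\le M'<M^{3/4}$. There are at most $\log_{4/3}\log_2\ell$ such transforms. The first claim follows from $1/\ln2+1/\ln(4/3)<4.92$.

The constants $c$ and the multiplication tables of fields with at most $\ell$ elements can be found by exhaustion in polynomial time. A chain has at most $\log_3\ell$ transforms, and no more descents than transforms. The calls at any one depth handle at most $\ell$ bits in total. So $T_{\ell,2}$ can be evaluated in polynomial time. Evaluate it on the unit vectors and invert the resulting matrix.
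\end{IEEEproof}

To prove \eqref{ine:goal} by induction, we extend both sums to $T_{M,q}$. For $M$ independent copies of a $q$-ary source $V$, let $U\coloneqq T_{M,q}(X_1,\dotsc,X_M)$. Let $\Phi_M(V)$ be the sum of $h$ over the binary sources
\[ \bigl(U_i,(U_1,\dotsc,U_{i-1},Y_1,\dotsc,Y_M)\bigr),\quad1\le i\le M\log_2q. \]
Let $\Psi(M,q)\coloneqq\sum_iD_i^{-1/2}$, where $D_i$ is the least number of nonzero symbols in an $x\in\FF_q^M$ such that the first nonzero bit of $T_{M,q}(x)$ is the $i$th.

\begin{lemma}\label{lem:induct}
Put $K(M,q)\coloneqq3\cdot3000^{d(M,q)}\sqrt M\log_2q$. For every isotropic $q$-ary source $V$,
\[ \Phi_M(V)\le K(M,q)\,h(V)\quad\text{and}\quad\Psi(M,q)\le K(M,q). \]
\end{lemma}

\begin{IEEEproof}
We induct along the recursion and write $K\coloneqq K(M,q)$. Every subcall is a bijection. So conditioning on its whole output is the same as conditioning on its argument, and its output vanishes exactly when its argument does.

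\emph{Stop.} Here $\Phi_M(V)=Mh(V)$, $\Psi(M,2)=M$, and $M\le3\sqrt M$.

\emph{Descend.} The two subcalls see $M$ independent copies of $V'$ and of $V''$, respectively. So $\Phi_M(V)=\Phi_M(V')+\Phi_M(V'')$. By Lemma~\ref{lem:half} and induction, this is at most $2K(M,\sqrt q)h(V)=Kh(V)$. The vector $x$ has at least as many nonzero symbols as either half, so $\Psi(M,q)\le2\Psi(M,\sqrt q)\le K$.

\emph{Transform.} The groups are independent, and the output before frequency $j$ is equivalent to $z_0,\dotsc,z_{j-1}$. The leftover copies are independent of the groups. So frequency $j$ sees $M'$ independent copies of $V_j$. It contributes $\Phi_{M'}(V_j)$ to $\Phi_M(V)$ if $j$ is zero or primitive, and $\Phi_{M'}(V_j')+\Phi_{M'}(V_j'')$ otherwise. By Lemmas \ref{lem:half} and~\ref{lem:fourier}(b), all sources in these expressions are isotropic, so the induction hypothesis applies to them.

Frequencies $0$ and $1$ call $(M',q)$ and $(M',q^2)$. Hence $d(M',q)\le d(M,q)$ and $d(M',q^2)\le d(M,q)-1$. Together with $M'\le M/n$, this gives
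\[ K(M',q)\le\frac K{\sqrt n},\qquad K(M',q^2)\le\frac{2K}{3000\sqrt n}. \]
Let $\gamma$ be the sequence from Theorem~\ref{thm:step}(a). Using Lemma~\ref{lem:half} for the frequencies that are split, frequency $j$ contributes at most $h(V)$ times
\begin{equation}\label{eq:share}
\frac{Kw_j\gamma_j}{\sqrt n}\cdot
\begin{cases}1/3000&\text{if $j$ is primitive},\\1&\text{otherwise}.\end{cases}
\end{equation}
There are fewer than $n\le\sqrt M$ leftover symbols. By the chain rule and concavity, each contributes at most $h(V)\log_2q$. Since $d(M,q)\ge1$, their total is at most $Kh(V)/9000$. As $\gamma$ is light,
\[ \Phi_M(V)\le\Bigl(\frac{257}{3000}+0.9+\frac1{9000}\Bigr)Kh(V)\le Kh(V). \]

For $\Psi$, suppose that the first nonzero output bit belongs to a subcall at frequency $j$, and that it has partial distance $D$ within that subcall. Then $z_0,\dotsc,z_{j-1}$ vanish and $z_j$ has at least $D$ nonzero entries. Each of the corresponding groups has weight at least $\max\{1,2j\}$, by Lemma~\ref{lem:fourier}(a) with $J=j-1$ when $j\ge1$. So the partial distance of this bit in $T_{M,q}$ is at least $D\max\{1,2j\}$. Frequency $j$ therefore contributes at most \eqref{eq:share} to $\Psi(M,q)$, now with the light sequence from Theorem~\ref{thm:step}(b). Each leftover bit contributes at most $1$, for a total of at most $K/9000$. The same sum as above gives $\Psi(M,q)\le K$.
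\end{IEEEproof}

We can now collect the pieces.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The running time is in Lemma~\ref{lem:depth}. That lemma and $4.92\ln3000<40$ also give $K(\ell,2)\le3\sqrt\ell\,(\log_2\ell)^{40}$. Every BMS channel with uniform input is an isotropic binary source. So, by Lemma~\ref{lem:induct}, $G_\ell$ satisfies \eqref{ine:goal} with
\[ \lambda=\frac{3(\log_2\ell)^{40}}{\sqrt\ell}. \]
Since $3\sqrt2<5$, we have $(\sqrt2\lambda)^m\le N^{-1/2+\eta}$. Lemma~\ref{lem:global} completes the proof.
\end{IEEEproof}

\section{Discussion: Where the Randomness Went}

The random diagonal matrix in Lemma~\ref{lem:tail} is never drawn. Isotropy says that all of its values perform equally well, so the identity performs as well as the average. Isotropy, in turn, comes from the fact that iid channel uses can be permuted. Along $k$ consecutive promotions from $\FF_2$, the cyclic shifts of the individual steps generate a cyclic group of order $3\cdot5\cdot17\dotsm=2^{2^k}-1$. This group acts on the resulting symbol as the whole multiplicative group of its field.

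The term $O(\alpha)$ has a simple origin. Each promotion costs a constant factor and there are $O(\ln\ln\ell)$ of them, so $\lambda\sqrt\ell$ is a power of $\ln\ell$. We do not know whether an explicit binary kernel can keep $\lambda\sqrt\ell$ bounded, which would give scaling exponent $2+O(1/\ln\ell)$.

The result is asymptotic. We did not optimize the exponent $40$, and $\eta<1/2$ holds only for astronomically large $\ell$. The constant $C_\ell$ from our proof is exponential in $\ell$. The polynomial time bound covers writing down $G_\ell$; we do not claim that the cost of decoding is polynomial in $\ell$.

\section{Conclusions}

For scaling exponent $2+O(\alpha)$ over BMS channels, the $O(\sqrt\ell)$ kernels whose existence was shown in \cite{WaG24} can be replaced by one matrix $G_\ell$. This matrix does not depend on the channel, the block length, or the target error probability, and it is computed deterministically in time polynomial in $\ell$. Our construction uses characteristic two through the arithmetic of Fermat numbers. It would be interesting to find its counterpart for odd prime alphabets.

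\end{document}
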